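# Solving Convex Infinite Horizon Problems to High Accuracy Is PSPACE-Complete, Even in Ramsey's One-Sector Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite horizon approximates of a problem with discount factor α use a number of periods proportional to H = 1/(1−α). We ask whether convexity and stationarity allow a shortcut. We construct one increasing, strictly concave, twice continuously differentiable, polynomial-time computable production function for which Ramsey's model with logarithmic utility is PSPACE-complete. The task is to find the optimal value within ε, or an ε-optimal first decision, when α, ε and the initial stock are given in binary. The value problem is also PSPACE-complete for costs given explicitly as a maximum of affine functions on a cube of variable dimension. Under the strong exponential time hypothesis, neither problem can be solved in time H^{1−η} times a polynomial in the input length, for any η > 0.

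## 1. INTRODUCTION

Stationary models of capital accumulation and resource use lead to the problem P:

$$\text{minimize } \limsup_{T\to\infty}\ \sum_{t=1}^{T}\alpha^{t-1}f(x_{t-1},x_t)\quad\text{over } x_1,x_2,\ldots\in R^n_+ . \tag{1.1}$$

Here x₀ is given, 0 < α < 1, and f is convex and lower semicontinuous. We write V(x₀) for the infimum and H = 1/(1−α). In computations P is replaced by a problem with a horizon T and a terminal criterion v:

$$\text{minimize } \sum_{t=1}^{T}\alpha^{t-1}f(x_{t-1},x_t)+\alpha^Tv(x_T). \tag{1.2}$$

Flåm and Wets [1], extending Grinold [2], [3], obtain lower bounds for V by averaging the tail of a trajectory and upper bounds by freezing it. They prove that both converge. For bounded costs the error is of order Hα^T, so a horizon of about H log(H/ε) gives accuracy ε. This is exponential in the number of digits of α.

There is reason to hope for much smaller approximates. Averaging compresses the entire future into one period. For a finite Markov decision process, written in terms of state-action frequencies, this compression is exact and yields a polynomial-time algorithm [4]. Flåm and Wets doubted that exact approximates could be found in general without first solving P. It remains to ask whether accurate approximates of polynomial size can be found, by their method or any other.

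We answer this negatively, unless NP = PSPACE. First, we exhibit a single production function for which Ramsey's one-sector model with logarithmic utility is PSPACE-complete (Theorem 6.3). Its input consists only of the three rationals α, x₀ and ε. Second, for this model neither accurate upper bounds nor accurate lower bounds have short certificates, unless NP = PSPACE (Corollary 6.4). Third, the factor H itself is needed. It is needed up to H^{o(1)} under the strong exponential time hypothesis, and unconditionally when the production function is a black box (Corollary 6.5). Fourth, the value problem is PSPACE-complete for explicit piecewise linear costs that are finite on a cube, the dimension being part of the input (Theorem 7.1).

These results concern high accuracy and α near 1. In the one-sector model O(log²H) digits suffice for hardness. The production function is specially constructed, and we claim nothing about analytic technologies or a fixed α.

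PSPACE-hardness is familiar for periodically specified combinatorial problems, see Orlin [5] and Marathe et al. [6]. Balaji et al. [7] prove EXPTIME-completeness for the exact solution of Markov decision processes with a finite horizon in binary. Those results rest on discrete or exact data. In our setting a simulated machine must run for exponentially many steps on polynomially many digits, so errors must not be amplified at each step. The complicated policies of Boldrin and Montrucchio [8] do not help, since rapid chaos requires heavy discounting [9], [10].

We use three earlier ideas. The storage of a computation in widely separated digits of one real number is due to Kawamura [11], who used it for differential equations; Lemma 5.1 adapts his construction. Prescribing the value function and solving for the primitives is the inverse optimal approach, see Chang [12]. Section 7 rests on a theorem of Cai and Furst [13]. Our contribution is to realize such a computation with a fixed utility and one concave technology, and to make its outcome visible in today's decision.

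Section 2 describes the two models and Section 3 the assumptions. Section 4 derives the polynomial space bound from finite horizon approximates. The production function is built in Section 5 and its hardness is proved in Section 6. Section 7 treats piecewise linear costs.

## 2. TWO EXAMPLES

**a) One-sector growth.** Let n = 1, let F be a production function, and put

$$f(y,z)=-\log\big(F(y)-z\big)\ \text{ if } z<F(y),\qquad f(y,z)=+\infty\ \text{ otherwise}. \tag{2.1}$$

Thus x_t is the capital stock and c_t = F(x_{t−1}) − x_t is consumption.

**b) Piecewise linear costs.** Let

$$f(y,z)=\max_i\,(a_i\cdot y+b_i\cdot z+d_i)\ \text{ on }[0,1]^{2n},\qquad f=+\infty\ \text{ elsewhere}, \tag{2.2}$$

with rational coefficients and x₀ in the cube. This is an infinite horizon linear program in which every state can be reached from every other in one period.

## 3. ASSUMPTIONS

In model (2.1) we impose two conditions.

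**3.1 ASSUMPTION.** Decreasing returns. *F(k) = k + φ(k), where φ is twice continuously differentiable on R₊, φ(0) = 0, φ′ > 0 > φ″, and φ(k) ≤ C√k for a constant C.*

**3.2 ASSUMPTION.** Easy evaluation. *Given a rational k ≥ 0 and an integer p, one can compute F(k) within 2^{−p} in time polynomial in p and the length of k.*

Under Assumption 3.1, F is Lipschitz, and

$$\varphi(k)\ge\varphi(1)\min(k,1),\qquad \sqrt{x_t}\le\sqrt{x_0}+Ct/2\ \text{ on feasible paths}. \tag{3.1}$$

In particular, every positive stock can be maintained and no path grows exponentially, as the theory of [1] requires.

For x₀ > 0 the constant path has finite cost. Compactness in the product topology and Fatou's lemma give an optimal path, and strict convexity makes it unique. Its stocks and consumptions are positive, so it satisfies Euler's equation

$$c_{t+1}=\alpha F'(x_t)\,c_t. \tag{3.2}$$

An *instance* consists of rationals α, ε ∈ (0,1) and a rational initial state, positive in model (2.1). In model (2.2) it also lists the coefficients. Everything is written in binary, with total length L. In model (2.1) the function F is fixed and is not part of the input.

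The *value problem* asks for a number within ε of V(x₀). The *first decision problem* asks for a z with

$$f(x_0,z)+\alpha V(z)\le V(x_0)+\varepsilon .$$

We call such a problem PSPACE-complete if it can be solved in polynomial space, and every language in PSPACE can be decided in polynomial time from any solution of one instance.

The strong exponential time hypothesis (SETH) is used only where named. We take it in its sparse form [14], [15]: for every η > 0 there are k and C such that satisfiability of k-CNF formulas with q variables and at most Cq clauses cannot be decided in time O(2^{(1−η)q}).

## 4. FINITE HORIZON APPROXIMATES AND POLYNOMIAL SPACE

**4.1 PROPOSITION.** *The value and first decision problems can be solved in polynomial space, in model (2.2) and, under Assumptions 3.1 and 3.2, in model (2.1).*

PROOF. Call a positive number moderate if it lies between 2^{−poly(L)} and 2^{poly(L)}.

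Consider (2.1). Average the optimal path with the constant path, giving the latter the weight θ = ε/(8H). Stocks are then at least θx₀. By concavity, consumption is at least (1−θ)c_t + θφ(x₀). The cost rises by at most 2θH = ε/4. So for a moderate ω, some (ε/4)-optimal path has all stocks and consumptions at least 2ω.

A T-period path with stocks and consumptions at least ω can be completed by keeping x_T forever. By (3.1), on any of these paths the undiscounted cost at date t is at most poly(L) + O(log t) in absolute value. Hence for T = ⌈H·poly(L)⌉ the terms after T contribute at most ε/16 in absolute value.

On the relevant range f has a moderate Lipschitz constant. Restricting stocks to a grid of moderate mesh therefore costs at most ε/16. Admit a transition between grid points when its consumption, computed within ω/4, is at least 3ω/2. Round each discounted cost within ε/(16T).

We obtain a layered graph whose nodes have polynomial length and whose arcs and arc lengths are computable in polynomial time. A shortest path gives V(x₀) within ε, and its completion is ε-optimal.

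To find a shortest path, try every node of the middle layer and recurse on both halves, as in Savitch [16]. The recursion has depth O(log T) and uses polynomial space.

In model (2.2), f is bounded and Lipschitz with moderate constants. The same truncation and grid apply directly. □

## 5. CONSTRUCTION OF THE PRODUCTION FUNCTION

A *formula* consists of m blocks b₁, …, b_m of q Boolean variables each, and a Boolean circuit ψ in these variables. Put Ψ₀ = ψ, and for i ≥ 1 let

$$\Psi_i(b_{i+1},\dots,b_m)=1\iff\Psi_{i-1}(b_i,\dots,b_m)=0\ \text{ for all } b_i\in\{0,1\}^q .$$

The *value* of the formula is Ψ = Ψ_m. The nested negations produce alternating quantifiers, so deciding the value is PSPACE-complete [17]. For m = 1, the value is 1 exactly when ψ is unsatisfiable.

Let B ≥ 2^{q+4} be an integer and put Z_i = B^{1−i}ℤ ∩ [0, 1/4]. An *instruction* is a pair (i, σ) with 0 ≤ i ≤ m and σ ∈ {−1, 0, 1}. It acts on a real number ξ by

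$$\xi\mapsto\begin{cases}\xi+\sigma B^{-i-1}&\text{if dist}(\xi,Z_i)\le B^{-i}/4,\\ \xi&\text{if dist}(\xi,Z_i)\ge B^{-i}.\end{cases} \tag{5.1}$$

**5.1 LEMMA.** *Each formula has a list of at most 2^{(q+2)m} instructions whose t-th entry is computable in polynomial time from the formula and t, with the following property. If the list is applied to any ξ₀ ∈ [0, B^{−m−1}], then one of the two cases in (5.1) always holds, ξ stays in [0, 1/4], and the final value is ξ₀ + ΨB^{−m−1}.*

PROOF. Consider integer registers y₀, …, y_m, initially zero. Let (0, σ) add σ to y₀. For i ≥ 1, let (i, σ) add σ to y_i if y_{i−1} = 0.

For an assignment b′ of the last m−i blocks, define a routine R_i(σ, b′). The routine R₀(σ, b′) is the single instruction (0, σψ(b′)). For i ≥ 1, the routine R_i(σ, b′) does the following:

1. It runs R_{i−1}(1, (b, b′)) for all b ∈ {0,1}^q.
2. It executes (i, σ).
3. It runs R_{i−1}(−1, (b, b′)) for all b ∈ {0,1}^q.

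By induction, if y₀, …, y_{i−1} are zero, then R_i(σ, b′) adds σΨ_i(b′) to y_i and restores all other registers. Our list is R_m(1, ∅). During its execution all registers stay in [0, 2^q]. The lengths of the routines satisfy N₀ = 1 and N_i = 2^{q+1}N_{i−1} + 1, so N_m ≤ 2^{(q+2)m}. The t-th instruction is found by descending the recursion.

Now put ξ = ξ₀ + Σ_l y_l B^{−l−1}. For each i,

$$0\le r_i:=B^i\xi_0+\sum_{l\ge i}y_lB^{i-l-1}\le(2^{q+1}+1)/B\le 1/4 .$$

For i = 0 this says that ξ ∈ [0, 1/4], so the first case of (5.1) holds. For i ≥ 1 we have

$$B^i\xi=B^iz+y_{i-1}+r_i,\qquad z=\sum_{l\le i-2}y_lB^{-l-1}\in Z_i .$$

So the first case holds if y_{i−1} = 0, and the second holds otherwise. □

We now build one piece of F for each *level* j, a sufficiently large multiple of 4. All constants in O(·) are independent of j. Put

$$H=2^j,\quad\delta=1/H,\quad\alpha=1-\delta,\quad\lambda=1-\alpha^2,\quad M=e/\alpha^2,$$

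$$T=H/4,\quad B=H^3,\quad A=2^{j^2},\quad\rho=2^{-3j^2}.$$

Call a ∈ {0, …, A−1} *admissible* if its j² binary digits encode, with padding, a formula with 2^{(q+2)m} ≤ T. Pad its list with instructions (0, 0) to length T. Define

$$\ell_t=\frac{\alpha^t\delta}{4A},\qquad S_{t,a}(\xi)=-\alpha^t+\ell_t(2a+1+\xi),\qquad I_t=\alpha^t[-1,-1+\delta/2].$$

For fixed t, the intervals S_{t,a}((−1,1)) are disjoint and lie in I_t. The intervals I_t are disjoint, and for t ≤ T+2 the gap between I_t and I_{t+1} is at least δ/4. Also αS_{t,a} = S_{t+1,a}. Thus one real number records the date, the formula and the registers. Since m ≤ j/3,

$$\ell_tB^{-m-1}\ge2^{-2j^2-4j-3}\ge 100\rho\qquad(t\le T+2). \tag{5.2}$$

Fix a rational piecewise polynomial C² function β with 0 ≤ β ≤ 1, equal to 1 on [−1/4, 1/4] and to 0 outside (−1/2, 1/2). Take an admissible a and a date 1 ≤ t ≤ T, and let (i, σ) be the t-th instruction for a. For each z ∈ Z_i form the function

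$$s\mapsto(e^{\pi}-1)(e^s-e^{s_*})\,\beta\!\Big(\frac{s-s_*}{\ell}\Big), \tag{5.3}$$

where

$$s_*=S_{t,a}(z),\qquad\ell=\ell_tB^{-i},\qquad\pi=-\alpha\sigma\ell_{t+1}B^{-i-1}/\lambda .$$

These functions have disjoint supports in the interiors of I₁, …, I_T. Let Q be their sum. Since |π|/ℓ ≤ H/B = δ², the functions Q, Q′ and Q″ are O(δ²). Define

$$w(s)=M\big(e^s+Q(s)\big),\qquad\kappa=w-\lambda w',\qquad h(s)=\frac{s-\lambda\log(w'(s)/M)}{\alpha}. \tag{5.4}$$

The parameter s will be an affine function of lifetime utility. Then w is output, λw′ is consumption, κ is saving, and h is the law of motion.

We have κ(s) = e^{1+s} + O(δ²) and κ′(s) = e^{1+s} + O(δ²), with no error off the support of Q. So κ is an increasing C¹ diffeomorphism onto (0, ∞). On J = [1/2, 4] define Ĝ_j by

$$\hat G_j(\kappa(s))=w(h(s)). \tag{5.5}$$

If Q were zero, this would be the Cobb–Douglas function α^{−2}e^δk^α.

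**5.2 LEMMA.** *Let χ(k) = k(3 − log k). The function Ĝ_j is C², and*

$$\alpha\hat G_j'(\kappa(s))=w'(h(s))/w'(s), \tag{5.6}$$

$$\hat G_j(k)=k+\delta\chi(k)+O(\delta^2)\quad\text{in } C^2(J). \tag{5.7}$$

*If a is admissible with value Ψ, and s₀ = S_{0,a}(ξ₀) with 0 ≤ ξ₀ ≤ B^{−m−1}, then the orbit s_t = h^t(s₀) satisfies s_t ∈ I_t for all t, and*

$$s_{T+1}=S_{T+1,a}(\xi_0+\Psi B^{-m-1}). \tag{5.8}$$

PROOF. From (5.4), h′ = κ′/(αw′). Differentiating (5.5) gives (5.6). The right side of (5.6) is C¹, so Ĝ_j is C².

Put p(s) = log(1 + e^{−s}Q′(s)). Then p and p′ are O(δ²), and

$$h(s)=\alpha s-\lambda p(s)/\alpha,\qquad\log\big(\alpha\hat G_j'(\kappa(s))\big)=h(s)+p(h(s))-s-p(s).$$

The last expression is −δs + O(δ²), and its derivative is −δ + O(δ²). Using s = log k − 1 + O(δ²), we get

$$\hat G_j'(k)=1+\delta(2-\log k)+O(\delta^2),\qquad\hat G_j''(k)=-\delta/k+O(\delta^2).$$

Also Ĝ_j(k) = α^{−2}e^δk^α + O(δ²) by (5.5). This proves (5.7).

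Let s = S_{t,a}(ξ) with 1 ≤ t ≤ T and ξ ∈ [0, 1/4]. In the first case of (5.1), s lies where the factor β in one of the functions (5.3) equals 1. Then p(s) = π, so

$$h(s)=S_{t+1,a}(\xi+\sigma B^{-i-1}).$$

In the second case p(s) = 0 and h(s) = S_{t+1,a}(ξ). The latter also holds for t = 0 and for t > T. Lemma 5.1 now gives the remaining assertions. □

The law of motion now evaluates formulas, but the outcome has no effect on earlier decisions. To give it one, we lower output slightly at the stock that signals Ψ = 1. For admissible a let

$$k_a=\kappa\big(S_{T+1,a}(B^{-m-1})\big),$$

where m is the number of blocks of a. With D(u) = (1+u)β(u), put

$$G_j(k)=\hat G_j(k)-\rho^3\sum_aD\big((k-k_a)/\rho\big). \tag{5.9}$$

We call the supports of these terms *dents*. By (5.2) they are disjoint and lie inside κ(I_{T+1}). We have G_j ≤ Ĝ_j, and G_j also satisfies (5.7).

**5.3 PROPOSITION.** *There are j₀ and a function F satisfying Assumptions 3.1 and 3.2 such that, at every level j ≥ j₀, F(H²k) = H²G_j(k) for k ∈ J.*

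PROOF. The next level has 16H in place of H. So we must fill the gap between 4H² and 128H². Consider the function u ↦ φ(H²u)/H. By (5.7) it is prescribed, up to O(δ) in C², to be χ(u) on [1/2, 4] and 16χ(u/256) on [128, 1024].

The limiting slopes at 4 and at 128 are 0.613… and 0.168…. The limiting chord has slope

$$\big(16\chi(1/2)-\chi(4)\big)/124=0.186\ldots,$$

strictly between them. Hence some C² function on [4, 128], with positive first and negative second derivative, matches the limiting data to second order at both ends.

Fix a rational polynomial sufficiently close to this function in C². At level j, add the polynomial of degree at most five that makes the match with the actual data exact. For j ≥ j₀ the signs of both derivatives are preserved.

Below the first level, join φ to the origin by one fixed polynomial in the same way. This is possible because 2χ(1/2) > χ′(1/2). Since φ = O(H) on [H²/2, 128H²], Assumption 3.1 holds.

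For Assumption 3.2, note that the level of a large argument k is O(log k). The joining polynomials are explicit, because G_j is the Cobb–Douglas function near the ends of J.

To evaluate Q or Q′ at s, locate t by binary search and then locate a. Compute the t-th instruction for a and the nearest z ∈ Z_i. At most one term (5.3) is nonzero. Invert κ by bisection, and evaluate the at most one nonzero term of (5.9).

Rounding in these steps is harmless, because all the functions involved are Lipschitz with constants 2^{O(j²)}. The time is polynomial in j and the number of digits required. □

## 6. HARDNESS OF THE ONE-SECTOR PROBLEM

Fix a level j and use its discount factor α. Measure goods in units of H², which changes all costs of infinite paths by the same known constant. The production function becomes G(k) = F(H²k)/H², and it equals G_j on J.

Let Ĝ equal Ĝ_j on J and G elsewhere. Then Ĝ is concave and C², and Ĝ ≥ G. In this section V refers to the model with production function G.

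**6.1 LEMMA.** *For s₀ ∈ [−1, 0] put*

$$s_t=h^t(s_0),\quad x_t=\kappa(s_t),\quad c_t=\lambda w'(s_t),\quad v(s_0)=-H\log(\lambda M)-s_1/\lambda .$$

*Every path from x₀ that is feasible for G, with first consumption c′₁, has cost at least*

$$v(s_0)+(c_1'-c_1)^2/18 .$$

*If no x_t lies in a dent, then (x_t) is the optimal path and V(x₀) = v(s₀).*

PROOF. The map h is increasing and fixes 0. Also h(s) ≥ s on [−1, 0], since the support of Q lies to the left of −1/2. So the orbit is nondecreasing and stays in [−1, 0]. Thus 1 ≤ x_t ≤ e and δ ≤ c_t ≤ 6δ. By (5.4)–(5.6),

$$c_t=\hat G(x_{t-1})-x_t,\qquad c_{t+1}=\alpha\hat G'(x_t)c_t, \tag{6.1}$$

and

$$\log c_t=\log(\lambda M)+(s_t-\alpha s_{t+1})/\lambda .$$

The last identity telescopes to −Σ α^{t−1} log c_t = v(s₀).

Let (x′_t) be feasible for G, with consumptions c′_t, and put d_t = x′_t − x_t. Since G ≤ Ĝ and Ĝ is concave,

$$c_t'-c_t\le\hat G'(x_{t-1})d_{t-1}-d_t .$$

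With d₀ = 0 and (6.1), this gives

$$\sum_{t=1}^{N}\alpha^{t-1}\frac{c_t'-c_t}{c_t}\le-\alpha^{N-1}\frac{d_N}{c_N}\le\alpha^{N-1}\frac{x_N}{c_N}\longrightarrow0 .$$

Now use −log c′_t ≥ −log c_t − (c′_t − c_t)/c_t. For t = 1 both consumptions are at most 3, so we may add (c′₁ − c₁)²/18 on the right. This proves the bound.

If the path (x_t) avoids the dents, it is feasible for G and has cost v(s₀). □

**6.2 PROPOSITION.** *Let a be admissible with value Ψ, and suppose that*

$$0\le x_0-\kappa(S_{0,a}(0))\le\rho^2 .$$

*Put s₀ = log x₀ − 1 and x₁ = e^δx₀^α. Let x̃₁ be the optimal first decision.*

*(i) If Ψ = 0, then x̃₁ = x₁ and V(x₀) = v(s₀).*

*(ii) If Ψ = 1, then |x̃₁ − x₁| > ρ³ and V(x₀) ≥ v(s₀) + ρ⁶/18.*

PROOF. Since Q vanishes on I₀, we have x₀ = κ(s₀). By (5.2), s₀ = S_{0,a}(ξ₀) with 0 ≤ ξ₀ ≤ B^{−m−1} and ℓ₀ξ₀ ≤ ρ². So Lemma 5.2 applies.

We may arrange that each padded list begins with (0, 0), because N_m < 2^{(q+2)m} ≤ T, and we take the lists of Section 5 to be padded in this way. Then Q also vanishes on I₁. Hence the path (x_t) of Lemma 6.1 has first stock κ(αs₀) = e^δx₀^α, in agreement with our notation.

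Only x_{T+1} can lie in a dent. If Ψ = 0, it does not, by (5.2) and (5.8). Lemma 6.1 gives (i).

Let Ψ = 1. Then x_{T+1} = k_a + O(ρ²). Write (x̃_t, c̃_t) for the optimal path, and suppose that |x̃₁ − x₁| ≤ ρ³.

By (6.1), the pairs (x_t, Hc_t) evolve under the map

$$(k,z)\mapsto\big(\hat G(k)-\delta\alpha\hat G'(k)z,\ \alpha\hat G'(k)z\big).$$

By (3.2), so do the pairs (x̃_t, Hc̃_t), as long as x̃_t is outside the dents. By (5.7), the Jacobian of this map is the identity plus O(δ) on J × [0, 10]. Also Tδ = 1/4, and x₁, …, x_T are at distance at least δ/8 from the dents. Induction therefore gives

$$|\tilde x_t-x_t|+H|\tilde c_t-c_t|=O(H\rho^3)\qquad(1\le t\le T+1).$$

In particular x̃_{T+1} is within ρ/4 of k_a. There G = Ĝ − O(ρ³) and G′ = Ĝ′ − ρ². Hence

$$G(\tilde x_{T+1})-\hat G(x_{T+1})=O(H\rho^3), \tag{6.2}$$

and by Euler's equation

$$\tilde c_{T+2}-c_{T+2}=-\alpha\rho^2c_{T+1}+O(H\rho^3). \tag{6.3}$$

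It follows that x̃_{T+2} = x_{T+2} + O(ρ²). So x̃_{T+2} = κ(s̃) with max I_{T+1} < s̃ < 0.

The orbit of s̃ meets no dent. Tails of optimal paths are optimal, so Lemma 6.1 gives c̃_{T+3} = λw′(h(s̃)). Euler's equation and (5.6) then give c̃_{T+2} = λw′(s̃). Therefore

$$G(\tilde x_{T+1})=\kappa(\tilde s)+\lambda w'(\tilde s)=w(\tilde s).$$

At s̃ and at s_{T+2} we have w′ = w. Thus

$$\tilde c_{T+2}=\lambda G(\tilde x_{T+1}),\qquad c_{T+2}=\lambda\hat G(x_{T+1}).$$

By (6.2) these two consumptions differ by O(ρ³). By (6.3) they differ by at least δρ²/2. This is impossible for large j, since ρ = 2^{−3j²} and δ = 2^{−j}.

So |x̃₁ − x₁| > ρ³. The first consumptions differ by the same amount, and Lemma 6.1 gives the bound on V(x₀). □

**6.3 THEOREM.** *There is a production function F satisfying Assumptions 3.1 and 3.2 for which the value problem and the first decision problem of model (2.1) are PSPACE-complete. Under SETH, neither can be solved in time H^{1−η}poly(L) for any η > 0. Both hardness assertions hold on instances with L = O(log²H).*

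PROOF. Take F from Proposition 5.3. Proposition 4.1 gives the space bound.

Given a formula, choose a level j, polynomial in its length, at which it has an admissible code a. Compute a rational x₀ with O(j²) digits as in Proposition 6.2, and put ε = ρ⁷. In the original units the initial stock is H²x₀. The numbers x₁ and

$$v(s_0)=-H\log(\lambda M)-\alpha s_0/\lambda$$

can be computed within ε in polynomial time. By Proposition 6.2, a solution of the value problem determines Ψ.

The function z ↦ f(x₀, z) + αV(z) is strongly convex with modulus 1/9. So a solution of the first decision problem lies within √(18ε) < ρ³/4 of x̃₁. It too determines Ψ.

A sparse k-CNF formula in q variables is a formula with m = 1 and length O(q log q). For large q it has an admissible code at a level j ≤ q + 7. An algorithm with running time H^{1−η}poly(L) would then decide its satisfiability in time 2^{(1−η)q}poly(q), for every k and C. This contradicts SETH. □

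We return to the bounds of [1]. A *system of upper bounds* is a polynomial-time test on triples consisting of an instance, a rational b and a certificate, which accepts only if V(x₀) ≤ b. It is *succinct* if, for each instance, it accepts some b ≤ V(x₀) + ε with b and the certificate of length poly(L). Systems of lower bounds are defined symmetrically.

A certificate might be a solution of a finite approximate, a dual solution, a terminal criterion, or any other checkable proof.

**6.4 COROLLARY.** *Unless NP = PSPACE, the model of Theorem 6.3 has no succinct system of upper bounds and no succinct system of lower bounds.*

PROOF. Use the instances above, and compute a rational b₀ within ε of v(s₀) + ρ⁶/36. A succinct system of upper bounds accepts some b < b₀ exactly when Ψ = 0. A succinct system of lower bounds accepts some b > b₀ exactly when Ψ = 1. Either puts a PSPACE-complete language in NP. □

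**6.5 COROLLARY.** *Suppose a randomized method solves the value or first decision problem with probability at least 2/3 for every F satisfying Assumption 3.1, and learns about F only by evaluating F, F′ and F″. Then at every large level j, with H = 2^j and ε = 2^{−21j²}, it needs at least cH evaluations in the worst case, where c > 0 is an absolute constant.*

PROOF. Fix one code a, with m = 1 and q = j − 4. Carry out the construction with an arbitrary Boolean function ψ in place of its circuit. Assumption 3.1 and Proposition 6.2 remain valid.

The intervals κ(I_t), the dents and x₀ do not depend on ψ. An evaluation at κ(s) with s ∈ I_t involves Q only on I_t and I_{t+1}. It therefore depends on at most two instructions for a, and so on at most two values of ψ. All other evaluations are independent of ψ.

The method distinguishes ψ ≡ 0 from a function equal to 1 at a single uniformly chosen point. This requires inspecting a constant fraction of the 2^q = H/16 points. □

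At this accuracy the approximates of Section 4 have H·poly(log H) periods. Their dependence on H is thus optimal up to logarithmic factors.

## 7. PIECEWISE LINEAR PROBLEMS

A *bottleneck program* consists of an integer T in binary and a circuit that computes from t ∈ {1, …, T} a map π_t of {1, …, 5} into itself. It *accepts* if π_T ∘ ⋯ ∘ π₁(1) = 1. Cai and Furst [13] prove that deciding acceptance is PSPACE-hard.

**7.1 THEOREM.** *The value problem of model (2.2), with n part of the input, is PSPACE-complete. It remains PSPACE-hard when all coefficients are integers between −2 and 2, f ≥ 0, and either V(x₀) = 0 or V(x₀) ≥ 3ε. Under SETH it cannot be solved in time H^{1−η}poly(L) for any η > 0.*

PROOF. The space bound is Proposition 4.1.

Given a bottleneck program, take the fewest initial primes whose product Π exceeds T. Let π_t be the identity for T < t ≤ Π, and extend it with period Π. As in [17], we represent a date by its residues modulo these primes. The advantage is that the indicators of the residues evolve by a permutation, which does not amplify errors.

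By the Chinese remainder theorem, a circuit with polynomially many NAND gates, say g, computes the following bits from the residue indicators of t−1:

- for each pair i, i′, whether π_t(i) = i′;
- whether t ≡ T+1 (mod Π).

Call these output gates (i→i′) and "end".

The state has one coordinate (p, r) for each residue r of each prime p, one for each gate, and five memory coordinates [1], …, [5]. Consider these conditions on (y, z):

$$z_{(p,r+1)}=y_{(p,r)}, \tag{7.1}$$

$$z_\gamma\ge1-u,\qquad z_\gamma\ge1-u',\qquad z_\gamma\le2-u-u', \tag{7.2}$$

$$z_{[i']}\ge y_{[i]}+z_{(i\to i')}-1, \tag{7.3}$$

$$y_{[i]}+z_{\rm end}\le1\qquad(i\ne1). \tag{7.4}$$

In (7.2), γ is a gate and u, u′ are its inputs, which are residue coordinates of y or earlier gate coordinates of z.

Let f be the maximum of zero and the violations of (7.1)–(7.4). Let x₀ have the residue indicators of 0, memory coordinate [1] equal to 1, and all other coordinates zero. Put H = 2T + 2.

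If the program accepts, its periodic Boolean execution satisfies all the conditions forever. Then V(x₀) = 0.

Suppose it rejects. For any path, let ω be the largest of its first T+1 undiscounted costs. By (7.1), the residue coordinates at these dates are within (T+1)ω of their Boolean values. If the inputs of a gate have errors at most d, where d ≥ ω, then (7.2) bounds its error by 3d. So all gates have errors at most

$$\Delta=3^g(T+1)\omega .$$

By (7.3), the memory coordinate of the true state at date T is at least 1 − 2TΔ. That state is not 1, so (7.4) at date T+1 yields

$$(1-2T\Delta)+(1-\Delta)\le1+\omega .$$

Hence ω ≥ 1/(2·3^g(T+1)²). Since α^T ≥ 1/2,

$$V(x_0)\ge\frac{1}{4\cdot3^g(T+1)^2}.$$

Take ε equal to one third of this bound. It has polynomially many digits.

For the last assertion, take a CNF formula in q variables and put T = 2^q. Let π_t be the constant map 2 if the t-th assignment satisfies the formula, and the identity otherwise. The program accepts exactly when the formula is unsatisfiable. Here H = O(2^q) and L = poly(q), so a running time of H^{1−η}poly(L) would contradict SETH. □
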